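# GENERAL PROCEDURE FOR COMBINING LINEAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger and Lepski bounded the risk, under one semi-norm, of an estimator selected from a commutative family of linear estimators. In the same general statistical experiment we combine the members of the family instead. Given a joint majorant of the stochastic errors, one estimator obeys a bound of their type under any two semi-norms at once. For finitely many estimators and semi-norms we find the best constant valid in all experiments. For $L_p$-risks on a probability space the method moves the infimum over the family inside the norm, which can lower the bound by a power of $n$. In the white noise projection pursuit model with Nikol'skii components of smoothness $\beta_i\in(1/r_i,m)$, $m$ fixed, this gives one estimator that is adaptive minimax for all $p\in[1,\infty]$.

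**Key words.** linear estimators, oracle inequality, majorant, expansion constant, spatial adaptation, projection pursuit.

## 1. Introduction

Suppose that the law $\mathbf P_f$ of an observation $X^{(n)}$ depends on an unknown function $f\in\mathbb F$ defined on a measure space $(D,\nu)$. We wish to recover $f$ on a set $D_0\subseteq D$. Fix $q\ge1$ and write $\langle Z\rangle_q=(\mathbf E_f|Z|^q)^{1/q}$. If $\ell$ is a semi-norm on a vector space $\mathbb G$ of functions on $D_0$, the risk of an estimator $\hat f$ is
$$\mathcal R_\ell[\hat f;f]=\langle \ell(\hat f-f)\rangle_q .$$
For the norm of $L_p(D_0,\nu)$ we write $\mathcal R_p$. This setting includes the regression, density and white noise models.

Let $\{\hat f_K,\ K\in\mathcal K\}$ be linear estimators whose weights commute. Goldenshluger and Lepski [8, Theorem 1] constructed a selector $\hat K$ such that
$$\mathcal R_\ell[\hat f_{\hat K};f]\le\inf_{K\in\mathcal K}\big\{\mathcal R_\ell[\hat f_K;f]+3\mathcal E_K(\ell,f)+5\langle M_K^*\rangle_q\big\}+3\delta+2\tau. \tag{1}$$
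Here $\mathcal E_K$ is a smoothed bias, $M_K^*$ majorizes the stochastic errors up to a remainder $\delta$, and $\tau>0$ is arbitrary. The selector serves one semi-norm only, and the bound is never smaller than the risk of the best linear estimator in the family. We remove both limitations. In exchange, our estimator need not belong to the family, and the majorant must serve several semi-norms jointly.

*Several losses.* For any two semi-norms, one estimator satisfies the analogue of (1) for both, with $3$ in place of $5$ (Corollary 1). For a finite family $\mathcal L$ of semi-norms and finite $\mathcal K$, the best factor in front of $\mathcal E_K$ that is valid in all experiments is a geometric constant $\Lambda(\mathcal L)$ (Theorems 1 and 2). It can equal $3$ for two semi-norms and can be infinite for three.

*Beyond the best linear estimator.* Let $\nu(D_0)=1$, and let $\ell_t(u)$ be the mean of the largest fraction $t$ of the values of $|u|$. The whole family $\{\ell_t\}$ has $\Lambda\le18$. Consequently a different weight may be used at each quantile of the error, and a bound of the form
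$$\inf_{K}\|U_K\|_{L_p(0,1)}\qquad\text{is replaced by}\qquad \Big\|\inf_{K}U_K\Big\|_{L_p(0,1)} .$$
Here $U_K(t)$ is the sum of the bias and stochastic terms for $\ell_t$ (Corollary 2). We construct the required majorant in the white noise model, for $L_1$-bounded kernel families of polynomial entropy (Theorem 3).

*Adaptive minimax estimation.* In the white noise projection pursuit model with unknown directions and Nikol'skii components, $1/r_i<\beta_i<m$, one estimator attains the minimax order of the $L_p$-risk for every $p$ (Theorem 4). On such classes the right side of (1) can be larger by a power of $n$ (Remark 3).

The closest earlier results are as follows. Lepski [14], [15] extended (1) to abstract families of estimators. In [14] he also studied the estimator selected for one loss under a second loss, without an oracle inequality for the latter in general. Schmidt-Hieber [18] obtained adaptation over univariate Hölder balls under all $L_p$-losses by truncating wavelet coefficients, and asked for a generic way of serving two losses. Corollary 1 provides one for commutative families. Pointwise rules such as [6], [17] also put an infimum under the integral, but they pay a factor $\sqrt{\ln n}$ in the stochastic term and involve a maximal function of the bias. The logarithm is avoided in [11] for wavelets and in [13] for product kernels with known axes.

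Several tools are borrowed. The comparison of estimators through products of weights is that of [7], [8]. Intersecting sets centred at the candidates is a familiar form of Lepski's method [9]. For one metric, $\Lambda$ is Grünbaum's expansion constant [10], restricted to finite collections. The lacunary chain in Lemma 2 is modelled on the discretization of $K$-functionals in interpolation theory [3].

Section 2 treats linear estimators and the geometry of families of semi-norms. Majorants are defined in Section 3. Section 4 contains the procedure and the main results, and Section 5 the applications.

## 2. Linear estimators and semi-norms

### 2.1. Commutative systems of weights

We recall the framework of [8]. Fix a set $D_1$ with $D_0\subseteq D_1\subseteq D$ and a $\sigma$-finite measure $\mu$ on $D$. A *weight* is a function $K$ on $D\times D$ such that $\int K(y,x)\mu(dy)=1$ for $x\in D_1$, and $K(\cdot,x)$ vanishes off $D_1$ for $x\in D_0$. Put
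$$S_Kf(x)=\int K(y,x)f(y)\,\mu(dy),\qquad B_K=S_Kf-f .$$
An estimator $\hat f_K$ is *linear* with weight $K$ if its mean is $S_Kf$ for all $f\in\mathbb F$. Its stochastic error is $\xi_K=\hat f_K-S_Kf$. Let
$$[K\otimes K'](y,x)=\int_{D_1}K(y,z)K'(z,x)\,\mu(dz).$$
A system $\mathcal K$ is *commutative* if $[K\otimes K'](\cdot,x)=[K'\otimes K](\cdot,x)$ for all $K,K'\in\mathcal K$ and $x\in D_0$.

Throughout, $\mathcal K$ is commutative, and linear estimators with weights $K$ and $K\otimes K'$ are given. Every function to which a semi-norm is applied is assumed to have its restriction to $D_0$ in $\mathbb G$. Set
$$\hat f_{K,K'}=\hat f_{K',K}=\tfrac12(\hat f_{K\otimes K'}+\hat f_{K'\otimes K}).$$
By Fubini's theorem [8, Lemma 1], on $D_0$
$$\hat f_{K,K'}-\hat f_{K'}=S_{K'}B_K+\eta_{K,K'},\qquad \eta_{K,K'}=\tfrac12(\xi_{K\otimes K'}+\xi_{K'\otimes K})-\xi_{K'}. \tag{2}$$
The smoothed bias in (1) is $\mathcal E_K(\ell,f)=\sup_{K'\in\mathcal K}\ell(S_{K'}B_K)$.

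### 2.2. The expansion constant

Let $\mathcal L$ be a family of semi-norms on $\mathbb G$. A *ball* is a set $\{u:\ell(u-g)\le\rho\}$ with $\ell\in\mathcal L$, $g\in\mathbb G$ and $\rho>0$. Different balls may use different semi-norms.

**Definition 1.** The *expansion constant* $\Lambda(\mathcal L)$ is the infimum of the numbers $\lambda>0$ with the following property: every finite collection of pairwise intersecting balls has a common point once all radii are multiplied by $\lambda$.

**Lemma 1.** *Let $\mathcal L$ have at most two elements. For any collection of pairwise intersecting balls $\{\ell_i(u-g_i)\le\rho_i\}$ and any $\tau>0$, there is $g$ with $\ell_i(g-g_i)\le3\rho_i+2\tau$ for all $i$. In particular, $\Lambda(\mathcal L)\le3$.*

*Proof.* For each semi-norm that occurs, choose a ball whose radius is within $\tau$ of the infimum of the radii for that semi-norm. Let $g$ be a common point of the chosen balls. Ball $i$ meets the chosen ball of its own semi-norm, whose radius is $\rho\le\rho_i+\tau$. Hence $\ell_i(g-g_i)\le2\rho+\rho_i$. ∎

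**Example 1.** For the pair $\|u\|_1$, $|\int u|$ on $L_1[0,1]$ we have $\Lambda=3$. Indeed, let $g_k=N\mathbf 1_{[(k-1)/N,k/N)}$, $k\le N$. The $L_1$-balls of radius $1$ around the $g_k$ all contain $0$. The ball $\{|\int u-2|\le1/N\}$ meets the $k$th of them at $2g_k$. A common point $g$ of the enlarged balls satisfies
$$\lambda\ge\frac1N\sum_k\|g-g_k\|_1\ge1+\Big(1-\frac2N\Big)\|g\|_1\ge1+\Big(1-\frac2N\Big)\Big(2-\frac\lambda N\Big).$$
Letting $N\to\infty$ gives $\lambda\ge3$.

**Example 2.** For the three semi-norms $|u(0)|$, $|u(1)|$, $|u(0)-u(1)|$ on $C[0,1]$ we have $\Lambda=\infty$. In the plane with coordinates $(u(0),u(1))$, the balls can be arbitrarily thin strips along the sides of a fixed triangle.

Nevertheless, some infinite families have a finite constant.

**Lemma 2.** *Let $|\cdot|_0$ and $|\cdot|_1$ be semi-norms, the second of which may take the value $+\infty$. Put*
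$$\ell_t(u)=\inf\{t^{-1}|a|_0+|b|_1:\ u=a+b\},\qquad t>0 .$$
*Then $\Lambda(\{\ell_t,\ t>0\})\le18$.*

*Proof.* Take pairwise intersecting balls $\{\ell_{t_i}(u-g_i)\le\rho_i\}$, $i\in I$, with $I$ finite. After multiplying the radii by a factor arbitrarily close to $1$, we may assume that the corresponding open balls intersect pairwise. Put $\alpha_i=t_i\rho_i$. For all $i,j$ there is then a decomposition
$$g_i-g_j=a+b,\qquad |a|_0\le\alpha_i+\alpha_j,\qquad |b|_1\le\rho_i+\rho_j. \tag{3}$$

Let $I_1=I$. Given $I_k\neq\emptyset$, put $A_k=\min_{i\in I_k}\alpha_i$. Let $i(k)$ minimize $\rho_i$ among the $i\in I_k$ with $\alpha_i\le2A_k$, and put
$$I_{k+1}=\{i\in I_k:\ \rho_i<\rho_{i(k)}/2\}.$$
The construction stops after $J$ steps, say. For $k<J$ we have $A_{k+1}>2A_k$ and $\rho_{i(k+1)}<\rho_{i(k)}/2$.

Write $g_{i(k+1)}-g_{i(k)}=a_k+b_k$ as in (3), and define $g=g_{i(1)}+\sum_{k<J}b_k$. Then
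$$g-g_{i(k)}=-\sum_{j<k}a_j+\sum_{k\le j<J}b_j .$$
Summing geometric series, we get
$$\Big|\sum_{j<k}a_j\Big|_0\le2A_k+4\sum_{j<k}A_j\le6A_k,\qquad \Big|\sum_{k\le j<J}b_j\Big|_1\le3\rho_{i(k)} .$$

Each $i\in I$ lies in some $I_k\setminus I_{k+1}$, and then $A_k\le\alpha_i$ and $\rho_{i(k)}\le2\rho_i$. Adding the decomposition (3) of $g_{i(k)}-g_i$, we obtain $g-g_i=a+b$ with $|a|_0\le9\alpha_i$ and $|b|_1\le9\rho_i$. Thus $\ell_{t_i}(g-g_i)\le18\rho_i$. ∎

From now on $\ell_t$ denotes the following special case. Let $\nu(D_0)=1$, $\mathbb G=L_1(D_0,\nu)$ and $0<t\le1$. If $u^*$ is the decreasing rearrangement of $|u|$, then [1, Chapter 2]
$$\ell_t(u)=\inf_{u=a+b}\Big\{\frac{\|a\|_1}t+\|b\|_\infty\Big\}=\frac1t\int_0^tu^*=\sup\Big\{\int\chi u\,d\nu:\ \|\chi\|_\infty\le\frac1t,\ \|\chi\|_1\le1\Big\}. \tag{4}$$

**Lemma 3.** *Any collection, finite or not, of pairwise intersecting balls of the norms (4) has a common point once the radii are multiplied by $19$.*

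*Proof.* By Lemma 2, any finitely many of the enlarged balls have a common point. These balls are convex, and they are bounded in $L_1$ because $\ell_t\ge\|\cdot\|_1$. By the last formula in (4) and Fatou's lemma, they are closed under convergence in measure. The Bukhvalov–Lozanovskii theorem [4] states that a family of convex, norm-bounded subsets of $L_1$, closed in measure, has a common point whenever each finite subfamily has one. ∎

## 3. Majorants

Let $M_K(\ell)\ge0$, for $K\in\mathcal K$ and $\ell\in\mathcal L$, be functions of the observation. Put
$$V_K(\ell)=\{v\in\mathbb G:\ell(v)\le M_K(\ell)\},\qquad \operatorname{dist}_\ell(u,V)=\inf_{v\in V}\ell(u-v),$$
$$\zeta_\ell=\sup_{K,K'\in\mathcal K}\ \sup_{\ell'\in\mathcal L}\ \operatorname{dist}_\ell\big(\eta_{K,K'},V_{K'}(\ell')\big).$$

**Definition 2.** The family $\{M_K(\ell)\}$ is a *joint majorant* of level $(\delta_\ell)$ if $\langle\zeta_\ell\rangle_q\le\delta_\ell$ for all $f\in\mathbb F$ and $\ell\in\mathcal L$.

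For a single semi-norm, $\zeta_\ell=\sup_{K,K'}[\ell(\eta_{K,K'})-M_{K'}(\ell)]_+$. Hence $M_K^*$, as it is used in the proof of (1), is a majorant in our sense.

**Remark 1.** For several semi-norms, Definition 2 asks for more than separate majorants. However, $\zeta_\ell=0$ unless one of the bounds $\ell'(\eta_{K,K'})\le M_{K'}(\ell')$ fails, and always $\zeta_\ell\le\sup_{K,K'}\ell(\eta_{K,K'})$. Suppose that each of $J$ semi-norms has its own majorant $M^0_K(\ell)$, of level $\delta^0_\ell>0$ and bounded by a constant $\bar M_\ell$. By Markov's inequality, for any $s>0$ the family $M^0_K(\ell)+s\delta_\ell^0$ is a joint majorant of level $\delta_\ell^0+\bar M_\ell J^{1/q}/s$. The difference is therefore negligible when $\bar M_\ell$ is polynomial in $n$ and $\delta^0_\ell$ is a sufficiently high power of $1/n$.

As in [8], in the general experiment we assume that the suprema, infima and choices we make are measurable. For the applications, measurability is verified in Section 5.

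## 4. Estimation rule and main results

### 4.1. Estimation rule

Fix $\tau>0$. To each pair $(K,\ell)$ we attach the radius
$$\hat R_K(\ell)=\sup_{K'\in\mathcal K}\ \sup_{\ell'\in\mathcal L}\ \operatorname{dist}_\ell\big(\hat f_{K,K'}-\hat f_{K'},V_{K'}(\ell')\big)+M_K(\ell)+\tau .$$
Thus the noise in a difference of estimators is removed in one semi-norm, and the remainder is measured in another. Given $\lambda>0$, our estimator is any $\hat f$ such that
$$\ell(\hat f-\hat f_K)\le\lambda\hat R_K(\ell)\qquad\text{for all }K\in\mathcal K,\ \ell\in\mathcal L. \tag{5}$$
Constraints with infinite radius are discarded. The solvability of (5) rests on the next lemma.

**Lemma 4.** *For every value of the observation, the balls $\{u:\ell(u-\hat f_K)\le\hat R_K(\ell)\}$, $K\in\mathcal K$, $\ell\in\mathcal L$, intersect pairwise.*

*Proof.* Take two pairs $(K,\ell)$ and $(K',\ell')$ with finite radii. Since $\tau>0$, there are $v\in V_K(\ell)$ and $v'\in V_{K'}(\ell')$ such that
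$$\hat f_{K,K'}-\hat f_{K'}=u+v',\qquad \ell(u)\le\hat R_K(\ell)-M_K(\ell),$$
$$\hat f_{K',K}-\hat f_{K}=u'+v,\qquad \ell'(u')\le\hat R_{K'}(\ell')-M_{K'}(\ell').$$
Because $\hat f_{K,K'}=\hat f_{K',K}$, subtraction gives
$$\hat f_K+v-u=\hat f_{K'}+v'-u' .$$
The left side lies in the first ball and the right side lies in the second. ∎

### 4.2. Main results

**Theorem 1.** *Let $\mathcal K$ be commutative, and let $\{M_K(\ell)\}$ be a joint majorant of level $(\delta_\ell)$. Every estimator satisfying (5) obeys, for all $f\in\mathbb F$ and $\ell\in\mathcal L$,*
$$\ell(\hat f-f)\le\inf_{K\in\mathcal K}\big\{\ell(\hat f_K-f)+\lambda\mathcal E_K(\ell,f)+\lambda M_K(\ell)\big\}+\lambda(\zeta_\ell+\tau), \tag{6}$$
$$\mathcal R_\ell[\hat f;f]\le\inf_{K\in\mathcal K}\big\{\mathcal R_\ell[\hat f_K;f]+\lambda\mathcal E_K(\ell,f)+\lambda\langle M_K(\ell)\rangle_q\big\}+\lambda(\delta_\ell+\tau). \tag{7}$$
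*If $\mathcal K$ and $\mathcal L$ are finite, then (5) has a solution for every $\lambda>\Lambda(\mathcal L)$. If $\mathcal L$ consists of norms of the form (4), then (5) has a solution with $\lambda=19$ for arbitrary $\mathcal K$.*

*Proof.* By (2),
$$\operatorname{dist}_\ell\big(\hat f_{K,K'}-\hat f_{K'},V_{K'}(\ell')\big)\le\ell(S_{K'}B_K)+\zeta_\ell .$$
Hence $\hat R_K(\ell)\le\mathcal E_K(\ell,f)+M_K(\ell)+\zeta_\ell+\tau$. Now (5) and the triangle inequality give (6), and Minkowski's inequality gives (7). The existence statements follow from Lemma 4, combined with Definition 1 or with Lemma 3. ∎

**Corollary 1.** *Let $\mathcal K$ be any commutative system, and let $\mathcal L$ consist of any two semi-norms with a joint majorant. Then one estimator satisfies, for both $\ell\in\mathcal L$ and all $f\in\mathbb F$,*
$$\mathcal R_\ell[\hat f;f]\le\inf_{K\in\mathcal K}\big\{\mathcal R_\ell[\hat f_K;f]+3\mathcal E_K(\ell,f)+3\langle M_K(\ell)\rangle_q\big\}+3\delta_\ell+5\tau .$$

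*Proof.* Lemmas 4 and 1 give $\hat f$ with $\ell(\hat f-\hat f_K)\le3\hat R_K(\ell)+2\tau$ for all $K$ and $\ell$. Conclude as in Theorem 1. ∎

When the two semi-norms coincide, $\hat f$ can be taken to be the centre of the chosen ball. Since $\tau$ is arbitrary, we then recover (1). The next corollary improves the bound even when only one loss is of interest.

**Corollary 2.** *Let $\nu(D_0)=1$ and $\mathcal L=\{\ell_t,\ 0<t\le1\}$. Suppose that $M_K(\ell_t)$ is nonincreasing in $t$ and that $\langle\sup_t\zeta_{\ell_t}\rangle_q\le\delta$ for all $f\in\mathbb F$. Put*
$$U_K(t)=\ell_t(\hat f_K-f)+19\,\mathcal E_K(\ell_t,f)+19\,M_K(\ell_t).$$
*Then the estimator (5) with $\lambda=19$ satisfies, for all $f\in\mathbb F$ and $p\in[1,\infty]$,*
$$\mathcal R_p[\hat f;f]\le\Big\langle\big\|\inf_{K\in\mathcal K}U_K\big\|_{L_p(0,1)}\Big\rangle_q+19(\delta+\tau).$$

*Proof.* We have $\|u\|_p=\|u^*\|_{L_p(0,1)}$ and $u^*(t)\le\ell_t(u)$. Apply (6) for each $t$, take the norm in $t$, and then take $\langle\cdot\rangle_q$. ∎

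**Remark 2.** Suppose that $D_0=D$ and that all $S_K$ have norm at most $C_{\mathcal K}$ on $L_1$ and on $L_\infty$. Then $\mathcal E_K(\ell_t,f)\le C_{\mathcal K}\ell_t(B_K)$. By Hardy's inequality, the $L_p(0,1)$-norm of $t\mapsto\ell_t(u)$ is at most $\frac p{p-1}\|u\|_p$. So for $p>1$, moving the infimum outside returns the $L_p$ inequality of [8, Corollary 1] up to constants, with the $L_p(0,1)$-norm of $M_K(\ell_t)$ as the majorant.

We now show that $\Lambda(\mathcal L)$ cannot be lowered in a statement that covers all experiments. The experiment we construct is noiseless, and a particular model may allow a smaller constant.

**Theorem 2.** *Let $\mathbb G$ contain the constants, and let $0<\lambda<\Lambda(\mathcal L)$. There are a set $D\supset D_0$, an experiment, and a finite commutative system, for which $M\equiv0$ is a joint majorant of level zero, with the following property. For every estimator $\tilde f$ there are $f\in\mathbb F$, $\ell\in\mathcal L$ and $K\in\mathcal K$ such that*
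$$\mathcal R_\ell[\hat f_K;f]=0,\qquad \mathcal R_\ell[\tilde f;f]>\lambda\,\mathcal E_K(\ell,f).$$

*Proof.* Take pairwise intersecting balls $\{\ell^{(j)}(u-g_j)\le\rho_j\}$, $j\le J$, whose $\lambda$-enlargements have no common point. Let $g_{ik}=g_{ki}$ lie in balls $i$ and $k$. Obtain $D=D_1$ by adding new points $o,a,b_1,\dots,b_J$ to $D_0$, and let $\mu$ be the counting measure on the new points. Define functions $f_j,\phi_i,\phi_{ik}$ on $D$ as follows.

- On $D_0$ they equal $g_j$, $g_i$ and $g_i+g_k-g_{ik}$, respectively.
- At the new points they vanish, except that $f_j(a)=\phi_i(b_i)=1$.

The operators
$$S_iu=u(o)+[u(a)-u(o)]\,\phi_i+\sum_k[u(b_k)-u(o)]\,\phi_{ik}$$
preserve constants, so they correspond to weights $K_i$. They commute, because
$$S_kS_iu=u(o)+[u(a)-u(o)]\,\phi_{ik}.$$

Let $\mathbb F=\{f_1,\dots,f_J\}$, and let the observation consist of the exact values of $f$ at the new points. Then $S_if=\phi_i$ and $S_kS_if=\phi_{ik}$ are linear estimators with no stochastic error. If $f=f_j$, then on $D_0$
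$$\hat f_{K_j}=f_j,\qquad S_kB_{K_j}=\phi_{jk}-\phi_k=g_j-g_{jk}.$$
Hence $\mathcal E_{K_j}(\ell^{(j)},f_j)\le\rho_j$.

The observation is the same for all $j$, so $\tilde f$ takes the same value $g$ under every $f_j$. By the choice of the balls, $\ell^{(j)}(g-g_j)>\lambda\rho_j$ for some $j$. ∎

## 5. Some applications

In this section $\mu=\nu$ is Lebesgue measure and
$$D=[-1,1]^d,\qquad D_1=[-\tfrac34,\tfrac34]^d,\qquad D_0=[-\tfrac12,\tfrac12]^d .$$
We observe $Y(dy)=f(y)\,dy+n^{-1/2}W(dy)$, where $W$ is white noise on $D$ and $f\in L_2(D)$. We write $\bar\ell_t$, $0<t\le1$, for the functional (4) computed on $D_1$.

### 5.1. Kernel estimators in the white noise model

Let $\mathcal W\subset L_2(\mathbb R^d)$ be a family of kernels satisfying the following conditions for some $A\ge2$.

**(W1)** Each $w\in\mathcal W$ is supported in $[-\frac14,\frac14]^d$, with $\int w=1$ and $\|w\|_1\le A$.

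**(W2)** For all $N\ge1$ and $\varepsilon\in(0,1]$, the set $\{w(\cdot-x):\ w\in\mathcal W,\ \|w\|_2^2\le N,\ x\in D_1\}$ can be covered by $(AN/\varepsilon)^A$ balls of radius $\varepsilon$ in $L_2$.

Condition (W1) implies $\|w\|_2^2\ge2$. The estimators $\hat f_w(x)=\int w(y-x)Y(dy)$ form a commutative family, with $\hat f_{w,w'}=\hat f_{w*w'}$ on $D_0$. Put
$$\sigma_w(t)=\frac{\|w\|_2}{\sqrt n}\,\sqrt{\ln\big(e\min\{t^{-1},\|w\|_2^2\}\big)} .$$

**Theorem 3.** *Under (W1) and (W2) there is an estimator $\hat f$ such that, for all $f\in L_2(D)$ and $p\in[1,\infty]$,*
$$\mathcal R_p[\hat f;f]\le C\,\|\Psi_f\|_{L_p(0,1)},\qquad \Psi_f(t)=\inf_{w\in\mathcal W}\{\bar\ell_t(B_w)+\sigma_w(t)\}. \tag{8}$$
*The constant $C$ depends only on $A$, $d$ and $q$.*

*Proof.* The expression in braces is continuous in $w\in L_2$, so we may replace $\mathcal W$ by a countable dense subset.

We use two standard facts [2, Corollary 13.2 and Theorem 5.8]. Consider a separable centred Gaussian field with standard deviations at most $s$ and covering numbers $\mathcal N(\varepsilon)$. The supremum of its modulus has mean at most $C(s+\int_0^s\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon)$. This supremum exceeds its mean by more than $s\sqrt{2z}$ with probability at most $e^{-z}$.

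*Step 1: a uniform bound on the noise.* For $N=2,4,8,\dots$ let
$$\mathcal W_N=\{w:\ N/2<\|w\|_2^2\le N\},\qquad Z_N=\sup_{w\in\mathcal W_N}\sup_{x\in D_1}|\xi_w(x)|,$$
$$\Omega_N=\{\bar\ell_t(\xi_w)>c_*\sigma_w(t)\ \text{for some }w\in\mathcal W_N,\ t\in(0,1]\}.$$
We claim that, for a suitable $c_*=c_*(A,d,q)$,
$$\mathbf P_f(\Omega_N)\le N^{-2q},\qquad \langle Z_N\rangle_{2q}\le C\sqrt{N\ln(eN)/n}. \tag{9}$$
By homogeneity take $n=1$. Put $s_N(t)=\sqrt{N\ln(e\min\{t^{-1},N\})}$, so that $s_N\le2\sigma_w$ for $w\in\mathcal W_N$. Let $z=C_0\ln(eN)$, with $C_0$ chosen below.

(a) By (W2), $\mathbf E Z_N\le C\sqrt{N\ln(eN)}$. Concentration gives the moment bound in (9). It also shows that, outside an event of probability $e^{-z}$, we have $\bar\ell_t(\xi_w)\le Z_N\le Cs_N(t)$ for all $w\in\mathcal W_N$ and $t\le1/N$.

(b) Choose $\mathcal V\subseteq\mathcal W_N$ with at most $(AN)^A$ elements such that every $w\in\mathcal W_N$ is within $L_2$-distance $2$ of some $v(w)\in\mathcal V$. The field $\xi_w(x)-\xi_{v(w)}(x)$ has standard deviations at most $2$, and $\mathcal N(2\varepsilon)\le(AN/\varepsilon)^{2A}$. Outside an event of probability $e^{-z}$, its modulus is everywhere at most $C\sqrt{\ln(eN)}\le Cs_N(t)$.

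(c) Fix $v\in\mathcal V$ and $t=2^{-j}\in[1/N,1]$. By (4),
$$\bar\ell_t(\xi_v)\le y+t^{-1}\int_{D_1}(|\xi_v|-y)_+\qquad\text{for every }y\ge0.$$
For $y=\sqrt{2N\ln(e/t)}$, the Gaussian tail bound gives $\mathbf E(|\xi_v(x)|-y)_+\le Ct\sqrt N$. Hence $\mathbf E\bar\ell_t(\xi_v)\le Cs_N(t)$.

Again by (4), $\bar\ell_t(\xi_v)$ is a supremum of Gaussian variables $\int\chi\xi_v$, whose variances are at most $\|v\|_1^2\|\chi\|_2^2\le A^2/t$. Since $t\ln(e/t)$ increases on $(0,1]$, we have $\ln(eN)/t\le s_N^2(t)$. Therefore, outside an event of probability $e^{-z}$,
$$\bar\ell_t(\xi_v)\le Cs_N(t)+A\sqrt{2z/t}\le C's_N(t).$$

In all there are at most $2+(AN)^A(1+\log_2N)$ exceptional events. For $C_0$ large, their total probability is at most $N^{-2q}$. The remaining values of $t$ are covered because $\bar\ell_t$ is nonincreasing and $s_N(t/2)\le\sqrt2\,s_N(t)$. This proves (9).

*Step 2: the joint majorant.* The operator $S_w$ is an integral of shifts that map $D_0$ into $D_1$, so $\ell_t(S_wu)\le A\bar\ell_t(u)$. Also $\eta_{w,w'}=S_w\xi_{w'}-\xi_{w'}$ almost surely. Hence
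$$\mathcal E_w(\ell_t,f)\le A\bar\ell_t(B_w),\qquad \ell_t(\eta_{w,w'})\le(A+1)\bar\ell_t(\xi_{w'}).$$
Set $M_w(\ell_t)=(A+1)c_*\sigma_w(t)$ and $Z=\sum_NZ_N\mathbf 1_{\Omega_N}$.

Let $w'\in\mathcal W_N$. Off $\Omega_N$, the function $\eta_{w,w'}$ belongs to every set $V_{w'}(\ell_t)$. On $\Omega_N$ it is bounded by $(A+1)Z_N$. Thus $\sup_t\zeta_{\ell_t}\le(A+1)Z$. In the same way, $\ell_t(\xi_w)\le c_*\sigma_w(t)+Z$ for all $w$ and $t$. By (9) and the Cauchy–Schwarz inequality,
$$\langle Z\rangle_q\le Cn^{-1/2}\sum_{N=2,4,\dots}\sqrt{\ln(eN)/N}\le Cn^{-1/2}.$$

*Step 3: the estimator.* Apply (5) with $\lambda=19$, $\tau=n^{-1/2}$ and the norms $\ell_t$ with rational $t$. There are countably many constraints, each jointly measurable in the observation and in the candidate from the Polish space $L_1(D_0)$. By Theorem 1 they always have a solution. The measurable selection theorem gives a solution that is measurable after modification on a null set. This suffices, because the laws $\mathbf P_f$ are mutually equivalent.

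Since $\sigma_w\ge n^{-1/2}$, inequality (6) gives
$$\ell_t(\hat f-f)\le C\{\bar\ell_t(B_w)+\sigma_w(t)+Z\}$$
for all $w$ and rational $t$, and by continuity for all $t$. Take the infimum over $w$ and argue as in Corollary 2. The term $\langle Z\rangle_q$ is absorbed because $\Psi_f\ge n^{-1/2}$. ∎

Both applications below use a standard univariate kernel; see [12]. Fix an integer $m\ge1$ and a smooth probability density $\pi$ supported in a small subinterval of $[-1,1]$ around $0$. Put
$$\gamma(y)=\sum_{j=1}^m(-1)^{j+1}\binom mj\frac1j\,\pi\Big(\frac yj\Big),\qquad \gamma_h=\frac1h\gamma\Big(\frac\cdot h\Big),\qquad T_h\phi(x)=\int\gamma_h(y)\phi(x+y)\,dy .$$
If $\Delta_z^m$ is the difference of order $m$ with step $z$, then
$$T_h\phi-\phi=(-1)^{m+1}\int\pi(y)\,\Delta_{hy}^m\phi\,dy. \tag{10}$$
By Hölder's inequality we also have $\bar\ell_t(u)\le t^{-1/r}\|u\|_{L_r(D_1)}$. Constants below may depend on all fixed parameters, but not on $n$, $t$, the bandwidths or $f$.

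### 5.2. Anisotropic classes with unknown axes

Anisotropic Nikol'skii classes with known axes were studied in [12], and the logarithmic loss in the dense zone was removed in [13]. Theorem 3 gives the latter rate even when the axes are unknown.

Let $0<\beta_i<m$, $r_i\in[1,\infty]$ and $L>0$. Let $\Sigma_0$ consist of all $f\in L_2(\mathbb R^d)$ such that, for some orthonormal basis $e_1,\dots,e_d$,
$$\|f\|_{r_i}\le L,\qquad \|\Delta^m_{ze_i}f\|_{r_i}\le L|z|^{\beta_i}\qquad(z\in\mathbb R,\ i\le d).$$
Put $1/\beta=\sum_i1/\beta_i$ and $1/\omega=\sum_i1/(\beta_ir_i)$.

**Corollary 3.** *There is an estimator, not depending on $(\beta_i)$, $(r_i)$, $L$ or $p$, such that*
$$\sup_{f\in\Sigma_0}\mathcal R_p[\hat f;f]\le Cn^{-\beta/(2\beta+1)}\qquad\text{whenever }1\le p<\omega(2+1/\beta).$$

*Proof.* Use the kernels $w(x)=\prod_i\gamma_{h_i}(e_i^{T}x)$, over all orthonormal bases and all $h\in(0,1]^d$. Here $\|w\|_2^2\asymp1/\prod_i h_i$. The translates of $w$ are Lipschitz in all parameters, with constants polynomial in $\|w\|_2$. So (W1) and (W2) hold if the support of $\pi$ is small enough. For the true basis, telescoping over the directions and using (10) gives
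$$\bar\ell_t(B_w)\le C\sum_ih_i^{\beta_i}t^{-1/r_i}.$$

Define $s=s(t)$ by $s^{2+1/\beta}=\ln(e/t)/(nt^{1/\omega})$. If $st^{1/r_i}\le1$ for all $i$, take $h_i=(st^{1/r_i})^{1/\beta_i}$. Both terms in (8) are then at most $Cs$. If $st^{1/r_i}>1$ for some $i$, take $h=(1,\dots,1)$. Then $\bar\ell_t(B_w)\le Ct^{-1/r_i}\|f\|_{r_i}\le Cs$ and $\sigma_w(t)\le C\le Cs$. In both cases
$$\Psi_f(t)\le C\big(\ln(e/t)/n\big)^{\beta/(2\beta+1)}\,t^{-1/[\omega(2+1/\beta)]},$$
and (8) gives the claim. ∎

### 5.3. Adaptive minimax estimation in the projection pursuit model

In [8, Section 5.2] this model is treated for Hölder components under the $L_\infty$-risk. Lepski and Serdyukova [17] considered a single Nikol'skii component in dimension two. In the notation below, their estimator is rate optimal for $p>r(2\beta+1)$. For smaller $p$ it loses a logarithm, and they left the construction of an optimally adaptive estimator open. We are not aware of a later solution. The next theorem removes the logarithm, for $d$ components in any dimension.

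Fix $\theta\in(0,1]$. Let $\mathcal Q$ be the set of matrices $Q=(e_1,\dots,e_d)$ with unit columns and $|\det Q|\ge\theta$. Let $\Sigma$ be the class of functions
$$f(x)=\sum_{i=1}^df_i(e_i^{T}x),\qquad Q\in\mathcal Q,$$
where each $f_i$ is continuous and $\|\Delta_z^mf_i\|_{L_{r_i}(\mathbb R)}\le L|z|^{\beta_i}$ for all $z$. Define
$$\varphi_n(\beta,r,p)=\begin{cases}n^{-\beta/(2\beta+1)},&p<r(2\beta+1),\\[2pt] (\ln n/n)^{\beta/(2\beta+1)}(\ln n)^{1/p},&p=r(2\beta+1),\\[2pt] (\ln n/n)^{(\beta-1/r+1/p)/(2\beta+1-2/r)},&p>r(2\beta+1).\end{cases}$$
These rates are familiar from the univariate theory [5], [16]. We include the lower bound for completeness.

**Theorem 4.** *There is an estimator $\hat f$, depending only on $n,d,m,\theta,q$, with the following property. For all $r_i\in[1,\infty]$, $\beta_i\in(1/r_i,m)$, $L>0$ and $p\in[1,\infty]$, as $n\to\infty$,*
$$\sup_{f\in\Sigma}\mathcal R_p[\hat f;f]\ \asymp\ \inf_{\tilde f}\sup_{f\in\Sigma}\mathcal R_p[\tilde f;f]\ \asymp\ \max_{i\le d}\varphi_n(\beta_i,r_i,p).$$

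*Proof.* *Upper bound.* We use the kernels of [8, Section 5.2] with a common bandwidth $h\in(0,1]$:
$$w(x)=|\det Q|\,G_h(Q^{T}x),\qquad G_h(y)=\sum_i\gamma_h(y_i)\prod_{j\ne i}\gamma(y_j)-(d-1)\prod_j\gamma(y_j).$$
Every one-dimensional marginal of $G_h$ equals $\gamma_h$. By the Cauchy–Schwarz inequality this gives $\|w\|_2^2\ge c/h$, and $\|w\|_2^2\le C/h$ is immediate. The translates $w(\cdot-x)$ are Lipschitz in $(Q,h,x)$, with constants polynomial in $1/h$. Hence (W1) and (W2) hold if the support of $\pi$ is small enough. Let $\hat f$ be the estimator of Theorem 3.

For the true matrix $Q$, the identity for the marginals gives
$$B_w(x)=\sum_i(T_hf_i-f_i)(e_i^{T}x).$$
By (10), $\|T_hf_i-f_i\|_{r_i}\le Lh^{\beta_i}$. The operator $T_h$ maps $L_r$ to $L_\infty$ with norm at most $Ch^{-1/r}$, and
$$T_h-T_{h/2}=T_h(I-T_{h/2})-T_{h/2}(I-T_h).$$
Summing over $h,h/2,\dots$ gives $\|T_hf_i-f_i\|_\infty\le Ch^{\beta_i-1/r_i}$. Consequently
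$$\Psi_f(t)\le C\inf_{0<h\le1}\Big\{\sum_ih^{\beta_i}(t\vee h)^{-1/r_i}+\sqrt{\frac{\ln(e/(t\vee h))}{nh}}\Big\}.$$
Each bias term increases with $h$. We may therefore choose a bandwidth for each component separately and use the smallest. So it suffices to treat one component, with parameters $(\beta,r)$.

Let $n\ge3$ and put
$$a=\frac{\beta}{2\beta+1},\qquad p_*=r(2\beta+1),\qquad \kappa=\frac{\ln n}n,\qquad t_n=\kappa^{1/(2\beta+1-2/r)}\ge\frac1n .$$
For $t\ge t_n$ take $h=(t^{2/r}\ln(e/t)/n)^{1/(2\beta+1)}\le1$, and for $t<t_n$ take $h=t_n$. The contribution of the component to $\Psi_f(t)$ is then at most
$$C\big(\ln(e/t)/n\big)^at^{-1/p_*}\quad(t\ge t_n),\qquad Ct_n^{\beta-1/r}=C\kappa^at_n^{-1/p_*}\quad(t<t_n).$$
The $L_p(0,1)$-norm of this function is $O(n^{-a})$ if $p<p_*$. It is $O(\kappa^a(\ln n)^{1/p})$ if $p=p_*$, and $O(t_n^{\beta-1/r+1/p})$ if $p>p_*$. By (8), the upper bound follows.

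*Lower bound.* Take $Q=I$ and let one component, with parameters $(\beta,r)$, be the only nonzero one. Fix a smooth function $\psi\ne0$ supported in $(0,1)$. A *level* $(h,k,b)$ consists of $k$ disjoint blocks in $[-\frac12,\frac12]$, each made of $b\ge2$ cells of dyadic length $h$. In each block choose one cell uniformly and independently. Place on it a copy of $\psi$, rescaled to the cell and multiplied by $H=c_0\sqrt{\ln b/(nh)}$. The resulting function $\phi$ satisfies
$$\|\Delta^m_z\phi\|_r\le CH(kh)^{1/r}\min\{1,|z/h|^m\}.$$

We add up levels that have distinct $h$, occupy disjoint intervals, and satisfy
$$H(kh)^{1/r}\le Cc_0h^\beta. \tag{11}$$
Since $0<\beta<m$, the sum of $h^\beta\min\{1,|z/h|^m\}$ over dyadic $h$ is at most $C|z|^\beta$. So for small $c_0$ we obtain a prior on $\Sigma$.

Given an estimator, guess the chosen cell of each block by minimum $L_p$-distance on the corresponding slab of $D_0$. Conditionally on the other blocks, the Kullback divergences between the $b$ alternatives are at most $Cc_0^2\ln b$. For small $c_0$ each guess is therefore wrong with probability at least $1/4$, by Pinsker's inequality if $b=2$ and by Fano's if $b\ge3$. A wrong guess forces an error of at least $cHh^{1/p}$ on that slab.

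For $p<\infty$, let $X$ be the sum of $H^ph$ over the wrongly guessed blocks, and let $X_0$ be the same sum over all blocks. Then $\mathbf E(X/X_0)^{1/p}\ge\mathbf E(X/X_0)\ge1/4$. So the minimax risk is at least
$$c\Big(\sum_{\rm levels}kH^ph\Big)^{1/p}. \tag{12}$$
For $p=\infty$ a single block gives the bound $cH$. It remains to choose the levels; (11) holds in each case below.

- If $p<p_*$, take one level with $h\asymp n^{-1/(2\beta+1)}$, $b=2$ and $k=1/(2h)$. The bound is of order $n^{-a}$.
- If $p>p_*$ or $p=\infty$, take one level with $h\asymp t_n$, $b=1/h$ and $k=1$. The bound is of order $t_n^{\beta-1/r+1/p}$.
- If $p=p_*<\infty$, then $p>2$. Put $t(h)=(h^{2\beta+1}/\kappa)^{r/2}=t_n(h/t_n)^{p/2}$, so that $t(h)\ge h$ for $h\ge t_n$. Use all dyadic $h\ge t_n$ with $t(h)\le t_n^{1/2}$, and take $k=\lfloor t(h)/h\rfloor$ and $b=\lfloor t_n^{-1/4}\rfloor$. The number of levels is of order $\ln n$. Their total length is $O(t_n^{1/4}\ln n)$, so they fit for large $n$. Each has $kH^ph\asymp\kappa^{ap}$, so (12) is of order $\kappa^a(\ln n)^{1/p}$.

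This gives $c\,\varphi_n(\beta_i,r_i,p)$ for every $i$. ∎

**Remark 3.** Inequality (1) cannot give Theorem 4. Let all components have parameters $(\beta,r)$, let $r<p<\infty$, and put $\beta'=\beta-1/r+1/p$. Take $h=n^{-1/(2\beta'+1)}$ and $f(x)=c_0h^{\beta-1/r}\psi(x_1/h)\in\Sigma$.

For any kernel satisfying (W1) we have $|S_wf|\le\|w\|_2\|f\|_{L_2(D)}$. If $\|w\|_2^2\le c/h$ with $c$ small, it follows that $\|B_w\|_p\ge c'h^{\beta'}$. Otherwise $\mathbf E\|\xi_w\|_p\ge c'(nh)^{-1/2}$. The risk is at least $\|B_w\|_p$ and at least $\frac12\mathbf E\|\xi_w\|_p$, so
$$\inf_w\mathcal R_p[\hat f_w;f]\ge c''\,n^{-\beta'/(2\beta'+1)} .$$
Thus, for every such family of kernels, the right side of (1) exceeds the risk of our estimator at this $f$ by a power of $n$.
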